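# A SHORT PROOF OF THE BIAS EXPANSIONS FOR VARIABLE WINDOW KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

Hall, Hu and Marron found the pointwise bias of the ideal square root law kernel estimator for densities with regularly varying or exponential tails. We give a short, self-contained proof of both expansions, with the same constants and remainders, and of the expansion for their truncated estimator. The kernel is never differentiated, and one substitution treats both kinds of tail. The density is assumed positive and four times differentiable near the point of estimation. The kernel is compactly supported and satisfies the usual moment conditions, but need only be bounded and almost everywhere continuous. For the untruncated estimator we also assume that the reciprocal of the density is locally integrable. Some restriction on zeros is implicit in the original statements, which we show to be false without one.

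## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$. The square root law of Abramson (1982) gives the observation $X_i$ the window width $hf(X_i)^{-1/2}$. In its ideal, unclipped form it leads to

$$\tilde f(x\mid h)=(nh)^{-1}\sum_{i=1}^n f(X_i)^{1/2}K\{(x-X_i)f(X_i)^{1/2}/h\}. \tag{1}$$

Observations near $x$ produce a bias of order only $h^4$. Terrell and Scott (1992) noticed that remote observations, whose windows are very wide, can produce much more. The main results of Hall, Hu and Marron (1995), henceforth HHM, are their Theorems 2.1 and 2.2, which give the exact size of this effect.

Any proof must deal with a neighborhood of $x$ and with the tails. For the first part HHM refer to Hall and Marron (1988), and several other derivations are known; the general formula for the coefficients is due to Hall (1990). Giné and Sang (2010), following Novak (1999), differentiate the kernel four times, integrate by parts and collect terms. McKay (1993) and Jones, McKay and Hu (1994) take the argument of $K$ as a new variable. Their proof, as presented by Giné and Sang [(2013), Proposition 1], expands an inverse function using five derivatives of the window width, and then identifies the coefficients by a second expansion against test functions. Closest to our treatment is that of Hoffmann and Jones [(2015), Lemma 2], who follow the same change of variable by a contour integral. This requires analytic functions. They also assume that the change of variable is globally monotone, which excludes the tail effect.

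For the tails, the only proof we know is the outline in HHM. It uses a separate rescaling for each kind of tail, the second centered at the root of a transcendental equation. The passages to the limit under the integral sign, and the case of the heaviest tails, are left to the reader.

Our proof is organized around the function $W(y)=(y-x)f(y)^{1/2}$ and has three steps.

1. Near $x$ we expand $f^{3/2}$ in the functions $W^kW'$, each of which integrates against the kernel exactly. No inverse function, fifth derivative or analyticity of $f$ is needed.
2. A single identity shows that heavy tails, and bounded sets away from $x$, contribute $o(h^4)$.
3. In a light tail of either kind we substitute $u=w(y)/h$, where $w$ is a smooth equivalent of $W$. This leaves a bounded integrand on a fixed bounded interval, so the limit can be taken at once.

The expansion in the first step is a finite form of Bürmann's series [Whittaker and Watson (1927), Section 7.3], and we find its coefficients by the classical residue argument for Lagrange inversion. The simplification lies in this way of applying it and in the other two steps.

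Section 2 states the main results. Section 3 carries out the first step, which is also Theorem 3.1 of HHM, and Section 4 completes the proofs. The theorems are numbered as in HHM. We do not treat their results on pilot estimation.

## 2. Asymptotic bias expansions

Fix $x$ with $f(x)>0$, and suppose that $f$ has four derivatives near $x$. Let $K$ be a bounded Borel function that is continuous almost everywhere and vanishes outside $(-A,A)$. Writing $\kappa_j=\int u^jK(u)\,du$, suppose that

$$\kappa_0=1,\qquad \kappa_1=\kappa_3=0. \tag{2}$$

These assumptions are in force throughout. They admit all the Lipschitz kernels considered by HHM.

The tails of $f$ will satisfy, as $y\to\infty$, either

$$f(y)\sim y^{-\alpha_1}L_1(y),\qquad f(-y)\sim y^{-\alpha_2}L_2(y), \tag{3}$$

with $\alpha_i>1$ and $L_i$ positive, continuous, monotone and slowly varying on $[1,\infty)$, or

$$f(y)\sim c_{11}\exp(-c_{12}y^{\alpha_1}),\qquad f(-y)\sim c_{21}\exp(-c_{22}y^{\alpha_2}), \tag{4}$$

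with all constants positive. Between the tails we ask that

$$1/f\ \text{ be integrable on bounded intervals.} \tag{5}$$

Every positive continuous density satisfies (5); see Remark 2.2. The constants $\kappa_\pm$ below are those of HHM and are recalled in Section 4.1.

Under (3), when $\alpha_i\ge4$, let $\lambda_i=\lambda_i(h)$ solve

$$L_i(h^{-2/(\alpha_i-2)}\lambda_i)=\lambda_i^{\alpha_i-2},$$

and put $r_i=h^{2\alpha_i/(\alpha_i-2)}\lambda_i^{-2}$. When $\alpha_i<4$, terms containing $r_i$ are to be omitted.

**THEOREM 2.1.** *Under* (3) *and* (5), *as* $h\to0$,

$$\begin{aligned}E\{\tilde f(x\mid h)\}-f(x)={}&h^4(\kappa_4/24)(d/dx)^4f(x)^{-1}\\&+r_1\kappa_-(\alpha_1)+r_2\kappa_+(\alpha_2)+o(h^4+r_1+r_2).\end{aligned}$$

Under (4), put $s_i=h^2(\log h^{-1})^{-1-2/\alpha_i}$.

**THEOREM 2.2.** *Under* (4) *and* (5), *as* $h\to0$,

$$E\{\tilde f(x\mid h)\}-f(x)=s_1\kappa_-(c_{11},c_{12},\alpha_1)+s_2\kappa_+(c_{21},c_{22},\alpha_2)+o(s_1+s_2).$$

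REMARK 2.1. Since $K$ may have jumps, Theorem 2.2 includes the example of Terrell and Scott (1992). For the standard normal density and the uniform kernel on $(-1,1)$, the bias is asymptotic to $(h/\log h)^2/24$.

REMARK 2.2. HHM state no condition like (5), but their proof uses the tail form of $f$ everywhere outside the local window, and so presumes that zeros of $f$ play no part. Both theorems are false, even for smooth $f$, if zeros are unrestricted.

To see this, let $K$ be a symmetric Lipschitz probability density that is positive on $[u_1,u_2]\subset(0,\infty)$, and let $z\ne x$. Let $m(h)$ be the measure of the set of $y$ near $z$ with $u_1\le|W(y)|/h\le u_2$. On this set $f^{1/2}$ is of exact order $h$, so the term $J(B)$ in the decomposition (9) below is at least a positive multiple of $h^2m(h)$. If $f(y)=(y-z)^2$ near $z$, then $m(h)\asymp h$, and the formula of Theorem 2.1 fails when $\alpha_1,\alpha_2<4$. If $f(y)=\exp(-|y-z|^{-\beta})$ near $z$, then $m(h)\asymp(\log h^{-1})^{-1-1/\beta}$, and the formula of Theorem 2.2 fails when $\alpha_1,\alpha_2<2\beta$. HHM (Remark 2.5) mention a related effect at the endpoints of a compact support, found by McKay (1993).

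REMARK 2.3. We use (5) only to discard $J(B)$. With no condition on zeros, the proofs give both expansions with $J(B)$ added on the right. The formulas of HHM are therefore valid exactly when this term can be absorbed in their remainders.

## 3. The truncated estimator

Let $\bar f(x\mid h)$ be obtained from (1) by keeping only the terms with $|X_i-x|<Ch$. For a Borel set $S$, define

$$J(S)=h^{-1}\int_S f(y)^{3/2}K\{-W(y)/h\}\,dy,\qquad W(y)=(y-x)f(y)^{1/2}. \tag{6}$$

We write $J(p,q)$ when $S=(p,q)$. Thus $E\tilde f=J(\mathbb R)$ and $E\bar f=J(x-Ch,x+Ch)$. The next result needs none of (3)–(5). Its condition on $C$ is implied by that of HHM, which amounts to $C\ge2Af(x)^{-1/2}$.

**THEOREM 3.1.** *If* $C>Af(x)^{-1/2}$, *then as* $h\to0$,

$$E\{\bar f(x\mid h)\}-f(x)=h^4(\kappa_4/24)(d/dx)^4f(x)^{-1}+o(h^4).$$

PROOF. Take $x=0$ and put $a=f^{1/2}$, so that $W=ya$ and $W'=a+ya'$. Each of $a^3$, $W$ and $W'$ is a polynomial plus $o(y^4)$, with coefficients determined by $a(0),\dots,a^{(4)}(0)$. (In $W'$, the factor $y$ makes up for the lost derivative.) Since $W^kW'$ begins with $a(0)^{k+1}y^k$, matching powers of $y$ one at a time gives unique constants $d_k$ with

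$$a^3=\sum_{k=0}^4d_kW^kW'+o(y^4). \tag{7}$$

Insert (7) in (6) and substitute $u=W(y)/h$ in each term of the sum. For small $h$ this map is increasing on $(-Ch,Ch)$, and its range covers $(-A,A)$ because $Ca(0)>A$. Hence

$$E\bar f=\sum_{k=0}^4d_kh^k\int u^kK(-u)\,du+o(h^4)=d_0+d_2\kappa_2h^2+d_4\kappa_4h^4+o(h^4). \tag{8}$$

To compute $d_k$ we may replace $a$ by its quartic Taylor polynomial. The remainder in (7) is then a polynomial divisible by $y^5$. Divide (7) by $W^{k+1}$ and take residues at $0$. The remainder gives no pole, $W'/W$ has residue 1, and for $j\ne k$ the function $W^{j-k-1}W'$ is a derivative and has residue 0. Therefore

$$d_k=\operatorname{Res}_{y=0}\frac{a^{2-k}}{y^{k+1}}=\frac{(a^{2-k})^{(k)}(0)}{k!}.$$

So $d_0=f(0)$, $d_2=0$ and $d_4=(1/f)^{(4)}(0)/24$, and (8) is the assertion. ∎

## 4. Proofs of the main theorems

### 4.1. Constants

For Theorem 2.1,

$$\kappa_\pm(\alpha)=\frac2{\alpha-2}\int_0^\infty u^{2\alpha/(\alpha-2)}K(\pm u)\,du.$$

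For Theorem 2.2,

$$\kappa_\pm(c_1,c_2,\alpha)=\alpha^{-1}(c_2/2)^{2/\alpha}\int_0^\infty u^2K(\pm u)\,du.$$

The substitution $u=c_1^{1/2}\exp(-\alpha c_2v/2)$ turns the latter into the expression printed in HHM, which is thus independent of $c_1$.

### 4.2. Contributions away from $x$

Fix $C>Af(x)^{-1/2}$, and choose $\delta>0$ so that $f(y)^{1/2}\ge A/C$ for $|y-x|\le\delta$. When $Ch\le|y-x|\le\delta$ we have $|W|\ge Ah$, so the integrand of (6) vanishes. For any fixed $R>|x|+\delta$ and all small $h$, it follows that

$$E\tilde f=E\bar f+J(B)+J(R,\infty)+J(-\infty,-R), \tag{9}$$

where $B=\{y:|y|\le R,\ |y-x|>\delta\}$.

**LEMMA 4.1.** *If* $\int_S|y-x|^{-5}f(y)^{-1}\,dy<\infty$, *then* $J(S)=o(h^4)$.

PROOF. With $g(u)=|u|^5K(-u)$, definition (6) reads

$$h^{-4}J(S)=\int_S\frac{g\{W(y)/h\}}{|y-x|^5f(y)}\,dy.$$

The function $g$ is bounded and compactly supported, and $W\ne0$ almost everywhere on $S$. The integral tends to 0 by dominated convergence. ∎

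**LEMMA 4.2.** *Let* $w$ *be positive and continuously differentiable for large* $y$, *and suppose that, as* $y\to\infty$,

$$W(y)\sim w(y),\qquad -w'(y)/w(y)\sim by^{\gamma-1},$$

*where* $b>0$ *and* $\gamma\ge0$. *Put* $\rho=1/b$ *if* $\gamma=0$, *and* $\rho=0$ *otherwise. If* $t=t(h)\to\infty$ *and* $w(t)\sim h$, *then for each sufficiently large* $R$,

$$J(R,\infty)=b^{-1}h^2t^{-2-\gamma}\Big\{\int_0^\infty u^{2+2\rho}K(-u)\,du+o(1)\Big\}.$$

PROOF. Take $R$ so large that $w'<0$ and $W\ge w/2$ on $[R,\infty)$. Then $w$ decreases to 0, and we may substitute $u=w(y)/h$. Only $0<u\le2A$ contributes, and on this range $y\to\infty$ uniformly as $h\to0$. Since $f^{3/2}\sim(hu/y)^3$ and $|dy/du|\sim y^{1-\gamma}/(bu)$,

$$J(R,\infty)=b^{-1}h^2t^{-2-\gamma}\int_0^{2A}\{1+o(1)\}\,u^2K[-u\{1+o(1)\}]\,(t/y)^{2+\gamma}\,du,$$

with both $o(1)$ terms uniform in $u$.

Now $d\log y/d\log w=w/(yw')\to-\rho$ and $w(y)/w(t)\to u$, so the mean value theorem gives $t/y\to u^\rho$. Moreover $t/y$ increases with $u$, so it is bounded by its value at $u=2A$, which converges. Since $K$ is continuous almost everywhere and $\gamma\rho=0$, bounded convergence completes the proof. ∎

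In (9), Theorem 3.1 gives $E\bar f$, while (5) and Lemma 4.1 give $J(B)=o(h^4)$. Replacing $f(y)$, $x$ and $K(u)$ by $f(-y)$, $-x$ and $K(-u)$ interchanges the two tails, and also $\kappa_-$ and $\kappa_+$. It remains to evaluate $J(R,\infty)$. We omit the subscript that labels the tail.

### 4.3. Proof of Theorem 2.1

Smooth $L$ in the standard way, putting $\ell(y)=\int_y^{ey}L(v)\,dv/v$. This lies between $L(y)$ and $L(ey)$, so

$$\ell(y)\sim L(y),\qquad y\ell'(y)=L(ey)-L(y)=o\{\ell(y)\}.$$

In particular $f(y)=y^{-\alpha+o(1)}$. If $\alpha<4$, Lemma 4.1 gives $J(R,\infty)=o(h^4)$.

If $\alpha\ge4$, use Lemma 4.2 with

$$w(y)=y^{1-\alpha/2}\ell(y)^{1/2},\qquad b=(\alpha-2)/2,\qquad\gamma=0,\qquad t=h^{-2/(\alpha-2)}\lambda.$$

The equation defining $\lambda$ says that $t^{2-\alpha}L(t)=h^2$, so $t\to\infty$ and $w(t)\sim h$. Since $h^2t^{-2}=r$ and $2+2\rho=2\alpha/(\alpha-2)$, we obtain $J(R,\infty)=r\{\kappa_-(\alpha)+o(1)\}$. ∎

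### 4.4. Proof of Theorem 2.2

Use Lemma 4.2 with

$$w(y)=c_1^{1/2}y\exp(-c_2y^\alpha/2),\qquad b=\alpha c_2/2,\qquad\gamma=\alpha,$$

and with $t$ the large root of $w(t)=h$. Taking logarithms gives $t^\alpha\sim(2/c_2)\log h^{-1}$, so that

$$b^{-1}h^2t^{-2-\alpha}\sim\alpha^{-1}(c_2/2)^{2/\alpha}s.$$

Hence $J(R,\infty)=s\{\kappa_-(c_1,c_2,\alpha)+o(1)\}$. The terms of order $h^4$ in (9) are $o(s)$. ∎
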